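\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\def\RR{\mathbb R}\def\EE{\mathbb E}\def\PP{\mathbb P}
\def\cL{\mathcal L}\def\cM{\mathcal M}\def\cB{\mathcal B}
\def\cD{\mathcal D}\def\cI{\mathcal I}\def\cH{\mathcal H}
\def\vt{\vartheta}\def\ep{\varepsilon}\def\bx{\langle x\rangle}

\title{Efficient estimation of all parameters in the multidimensional reflected Ornstein--Uhlenbeck process at a fixed sampling step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Ornstein--Uhlenbeck process, obliquely reflected in $\RR^d_+$, is sampled with a fixed step $h>0$. We estimate its drift, its diffusion matrix and its reflection matrix jointly from the sampled states. For every $d$, every $h$ and every parameter admitting an invariant law, a generalized moment estimator is strongly consistent and asymptotically normal. If the invariant law has a third moment, the model is locally asymptotically normal and a one-step correction is efficient for all parameters. Identifiability and nonsingularity are proved rather than assumed. In particular, reflection removes the aliasing of the unreflected model. For $d=1$ we also prove the nonsingularity hypothesis in the theorems of Hu and Xi.
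\end{abstract}

\section{Introduction}
Let $W$ be a standard $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. The reflected Ornstein--Uhlenbeck (ROU) process in the orthant $E=\RR^d_+$ is the $E$-valued solution of
\begin{equation}\label{rou}
dX_t=(b-KX_t)\,dt+A^{1/2}dW_t+R\,dL_t,\qquad X_0=x\in E,
\end{equation}
where each $L^j$ is continuous and nondecreasing, starts from $0$, and grows only when $X^j=0$. Here $b\in\RR^d$ and $K\in\RR^{d\times d}$ are arbitrary and $A$ is symmetric positive definite. The reflection matrix $R$ has unit diagonal, and the matrix of absolute values of the entries of $I-R$ has spectral radius less than one. These parameters $\vt=(b,K,A,R)$ form an open set $\Theta\subset\RR^N$, where $N=(5d^2+d)/2$. For $d=1$ we have $R=1$, and one usually writes $(b,K,A)=(\kappa\theta,\kappa,\sigma^2)$. For $d\ge2$ the model approximates queueing networks with abandonment \cite{RW}, with $R$ describing the routing.

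Our concern is to estimate $\vt$ from $X_0,X_h,\dots,X_{nh}$, where $h>0$ is fixed and $L$ is not observed. For $d=1$, the drift was estimated from a continuous record in \cite{Bo}, and from samples with $h\to0$ in \cite{HZ}. Hu, Lee, Lee and Song \cite{HLLS} used stationary moments to estimate $\kappa$ and $\theta$ for fixed $h$. Hu and Xi \cite{HX} added the moment $\EE X_0X_h$ in order to estimate $\sigma$ too. Their Theorems 2.1 and 2.2 give strong consistency and asymptotic normality provided that a derivative of this moment does not vanish, a condition which they examine numerically. Nonparametric results at a fixed step include \cite{GHR,Wang} on an interval and \cite{Nickl} for normally reflected diffusions in smooth convex domains.

All these models are reversible, so that the generator is the self-adjoint logarithm of the transition operator; see \cite{HS}. For $d\ge2$ the process \eqref{rou} is in general not reversible. Neither its invariant law nor its transition density is explicit, and it can hit the edges of $E$. Moreover, without reflection the problem has no solution, because different matrices $K$ can give the same sampled chain. This is the aliasing problem \cite{Phillips}.

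We prove the following for every $d\ge1$ and $h>0$.
\begin{enumerate}
\item[(1)] The transition kernel at time $h$ determines $\vt\in\Theta$. It is differentiable in quadratic mean, and its derivative is injective at every point (Propositions \ref{p:dqm} and \ref{p:id}).
\item[(2)] Whenever $X$ has an invariant law, a moment estimator of the whole of $\vt$ is strongly consistent and asymptotically normal. No bounds on $\vt$ need to be known. If the invariant law has a third moment, a correction of this estimator is efficient for $b,K,A,R$ jointly (Theorems \ref{t:cons} and \ref{t:clt}).
\item[(3)] For $d=1$ the hypothesis of \cite{HX} always holds, and we determine exactly when their equations can be solved (Theorem \ref{t:one}).
\end{enumerate}
The third statement is elementary, and most of the work goes into the first. We know of no published version of (1) or (2) for $d\ge2$. The closest regularity result is the pathwise differentiability in $\vt$ due to Lipshutz and Ramanan \cite{LR}, which gives derivatives of expectations of smooth functions.

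The idea behind identifiability is as follows. A second generator with the same kernel commutes with that kernel, a relation also used in \cite{HS}. It must then preserve the boundary conditions. This leaves only two free numbers for each face, and commutation with the true generator acts on these numbers with real eigenvalues. Aliasing would require imaginary ones.

Section \ref{s:main} constructs the estimators and derives their limit theory from the two propositions, which are proved in Sections \ref{s:reg} and \ref{s:id}. Section \ref{s:ex} gives examples.

\section{Strong consistency and asymptotic normality}\label{s:main}
Let $P_t^\vt$ be the transition semigroup of \eqref{rou}, and put $\bx=1+|x|$. By Lemma \ref{l:time} below, $P^\vt_t(x,\cdot)$ has a Lebesgue density $p^\vt_t(x,\cdot)$ which is positive on the interior $E^\circ$. In this section the starting point is arbitrary, and we assume that \emph{under the true parameter $\vt_0$ there is an invariant probability $\pi$}. Write
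\[
\mathbf X_k=(X_{kh},X_{(k+1)h}),\qquad \Pi(dx,dy)=\pi(dx)\,p^{\vt_0}_h(x,y)\,dy .
\]

\begin{lem}\label{l:erg}
If $g:E^2\to\RR$ is Borel and $\Pi$-integrable, then $n^{-1}\sum_{k<n}g(\mathbf X_k)\to\int g\,d\Pi$ a.s.
\end{lem}
\begin{proof}
As the density is positive, $\pi$ is equivalent to Lebesgue measure and the stationary chain is ergodic. The law of $(X_{kh})_{k\ge1}$ is absolutely continuous with respect to the stationary law, so Birkhoff's theorem applies.
\end{proof}

The next two results hold on all of $\Theta$, with no stability assumption.

\begin{prop}\label{p:dqm}
For every $x\in E$, the map $\vt\mapsto p_h^\vt(x,\cdot)^{1/2}\in L^2(E)$ is Fr\'echet differentiable. For $\vt,\vt'$ in a compact subset of $\Theta$,
\begin{equation}\label{hell}
\big\|p_h^{\vt'}(x,\cdot)^{1/2}-p_h^{\vt}(x,\cdot)^{1/2}\big\|_{2}\le C\bx^{3/2}|\vt'-\vt| .
\end{equation}
\end{prop}

We write the derivative as $\frac12S^\vt(x,\cdot)p_h^\vt(x,\cdot)^{1/2}$, with a jointly measurable score $S^\vt:E^2\to\RR^N$. Since $X_h$ has moments of all orders, locally uniformly in $\vt$, it follows that
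\begin{equation}\label{score}
\nabla_\vt P_h^\vt g(x)=\int g(y)S^\vt(x,y)p_h^\vt(x,y)\,dy
\end{equation}
for Borel $g$ of polynomial growth.

\begin{prop}\label{p:id}
Let $\vt,\vt'\in\Theta$ and $v\in\RR^N$.
\begin{enumerate}
\item[(i)] If $P_h^\vt=P_h^{\vt'}$, then $\vt=\vt'$.
\item[(ii)] If $v\cdot S^\vt=0$ Lebesgue-a.e.\ on $E^2$, then $v=0$.
\end{enumerate}
\end{prop}

We use bounded test functions, so that no moments of $\pi$ are needed at first. For $\alpha\in\{1,2,\dots\}^d$ let $f_\alpha(x)=e^{-\alpha\cdot x}$. Let $\cH$ be the Hilbert space of arrays with $\|a\|^2=\sum_{\alpha,\beta}2^{-\sum_i(\alpha_i+\beta_i)}a_{\alpha\beta}^2$. The weights sum to one. Set
\[
\psi_\vt(x,y)=\Big(f_\alpha(x)\big[f_\beta(y)-P_h^\vt f_\beta(x)\big]\Big)_{\alpha,\beta},\qquad
G_n(\vt)=\frac1n\sum_{k<n}\psi_\vt(\mathbf X_k),
\]
and $\ell_n(\vt)=\sum_{k<n}\log p_h^\vt(\mathbf X_k)$. Fix nonempty compact sets $\Theta_m\subset\operatorname{int}\Theta_{m+1}$ whose union is $\Theta$.

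\medskip\noindent{\bf Construction of the estimators of $b,K,A,R$.}
\begin{enumerate}
\item[(i)] Let $m_n$ be the least $m\le n$ with $\min_{\Theta_m}\|G_n\|\le n^{-1/3}$, or $n$ if there is none. Let $\hat\vt_n$ be a measurable minimizer of $\|G_n\|$ on $\Theta_{m_n+1}$.
\item[(ii)] Round $\hat\vt_n$ to a nearest point $\vt_n^*$ of $n^{-1/2}\mathbb Z^N$. With $\lambda(t)=\ell_n(\vt_n^*+t/\sqrt n)$, put
\[
(\hat\Delta_n)_i=\tfrac12[\lambda(e_i)-\lambda(-e_i)],\qquad
(\hat\cI_n)_{ij}=\lambda(e_i)+\lambda(e_j)-\lambda(e_i+e_j)-\lambda(0).
\]
\item[(iii)] Let $\tilde\vt_n=\vt_n^*+n^{-1/2}\hat\cI_n^{-1}\hat\Delta_n$ if this is a well-defined point of $\Theta$ within distance $n^{-1/4}$ of $\hat\vt_n$. Otherwise let $\tilde\vt_n=\hat\vt_n$.
\end{enumerate}

\begin{rmk}
The use of infinitely many moment conditions follows \cite{CF,DL}. Steps (ii) and (iii) are Le Cam's method \cite[Chapter 6]{LY}. In practice $P_h^\vt$ must be computed numerically, and we do not study the resulting error.
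\end{rmk}

\begin{thm}\label{t:cons}
For every $d\ge1$ and $h>0$, $\hat\vt_n\to\vt_0$ and $\tilde\vt_n\to\vt_0$ almost surely.
\end{thm}
\begin{proof}
By \eqref{hell} and $f_\alpha(x)\le e^{-|x|}$, the maps $\vt\mapsto\psi_\vt(x,y)$ are Lipschitz on compact sets, uniformly in $(x,y)$. Their coordinates are bounded by one. By Lemma \ref{l:erg}, almost surely $G_n\to G:=\int\psi_\cdot\,d\Pi$ uniformly on compact sets.

Suppose $G(\vt)=0$. The signed measure $\pi(dx)(p_h^{\vt_0}-p_h^\vt)(x,y)dy$ then annihilates every $f_\alpha\otimes f_\beta$, so it vanishes by the Stone--Weierstrass theorem. Both kernels are weakly continuous in $x$, hence they are equal. Proposition \ref{p:id}(i) gives $\vt=\vt_0$.

Each coordinate of $nG_n(\vt_0)$ is a martingale with increments bounded by one. Burkholder's and Jensen's inequalities give $\EE\|G_n(\vt_0)\|^8\le Cn^{-4}$. By the Borel--Cantelli lemma, $\|G_n(\vt_0)\|\le n^{-1/3}$ eventually. Thus $m_n$ is eventually the first index $m$ with $\vt_0\in\Theta_m$. Uniform convergence on $\Theta_{m+1}$ gives $\hat\vt_n\to\vt_0$. Finally, $|\tilde\vt_n-\hat\vt_n|\le n^{-1/4}$.
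\end{proof}

We turn to the limit laws. Write $S=S^{\vt_0}$, and define $J:\RR^N\to\cH$ by
\[
(Jv)_{\alpha\beta}=\int f_\alpha(x)f_\beta(y)\,v\cdot S(x,y)\,\Pi(dx,dy).
\]

\begin{thm}\label{t:clt}
Let $d\ge1$ and $h>0$ be arbitrary.
\begin{enumerate}
\item[(i)] The matrix $J^*J$ is invertible. With $\phi=(J^*J)^{-1}J^*\psi_{\vt_0}$,
\[
\sqrt n(\hat\vt_n-\vt_0)\Rightarrow \mathcal N\Big(0,\int\phi\phi^Td\Pi\Big).
\]
\item[(ii)] Suppose $\int|x|^3\pi(dx)<\infty$. Then $\cI=\int SS^Td\Pi$ is finite and positive definite, and $\Delta_n=n^{-1/2}\sum_{k<n}S(\mathbf X_k)\Rightarrow\mathcal N(0,\cI)$. For every bounded sequence $t_n\in\RR^N$,
\begin{equation}\label{lan}
\ell_n(\vt_0+t_n/\sqrt n)-\ell_n(\vt_0)=t_n\cdot\Delta_n-\tfrac12t_n^T\cI t_n+o_P(1).
\end{equation}
Moreover $\hat\cI_n\to\cI$ in probability, and
\[
\sqrt n(\tilde\vt_n-\vt_0)=\cI^{-1}\Delta_n+o_P(1)\Rightarrow\mathcal N(0,\cI^{-1}).
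\]
Thus $\tilde\vt_n$ is regular and attains the bound of H\'ajek's convolution theorem.
\end{enumerate}
\end{thm}
\begin{proof}
(i) If $Jv=0$, the Stone--Weierstrass theorem, used first in $x$ and then in $y$, gives $v\cdot S=0$ a.e. (Half of the exponential decay of $f_\alpha$ absorbs the factor $\bx^{3/2}$.) So $v=0$ by Proposition \ref{p:id}(ii). By Proposition \ref{p:dqm}, the functions
\[
r_\eta(x)=e^{-|x|}\sup_{0<|v|\le\eta}|v|^{-1}\big\|p_h^{\vt_0+v}(x,\cdot)-(1+v\cdot S(x,\cdot))p_h^{\vt_0}(x,\cdot)\big\|_1
\]
are bounded and decrease to zero as $\eta\downarrow0$. Lemma \ref{l:erg} gives
\[
\limsup_n\sup_{0<|v|\le\eta}|v|^{-1}\|G_n(\vt_0+v)-G_n(\vt_0)+Jv\|\le\int r_\eta\,d\pi\quad\text{a.s.}
\]
We conclude as in \cite{PP}. Put $\hat v=\hat\vt_n-\vt_0$ and $v^*=(J^*J)^{-1}J^*G_n(\vt_0)$. Comparing $\hat\vt_n$ with $\vt_0$ gives $\|J\hat v\|\le2\|G_n(\vt_0)\|+o_P(|\hat v|)$, so $\hat v=O_P(n^{-1/2})$. Comparing it with $\vt_0+v^*$ gives
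\[
\|J(\hat v-v^*)\|^2=\|G_n(\vt_0)-J\hat v\|^2-\|G_n(\vt_0)-Jv^*\|^2\le o_P(n^{-1}).
\]
Now $v^*=n^{-1}\sum_{k<n}\phi(\mathbf X_k)$ is an average of bounded martingale differences. Apply the martingale central limit theorem and Lemma \ref{l:erg}.

(ii) The matrix $\cI$ is finite by \eqref{hell} and positive definite by Proposition \ref{p:id}(ii). By \eqref{score}, the $S(\mathbf X_k)$ are martingale differences. Lemma \ref{l:erg} gives convergence of their conditional covariances and the conditional Lindeberg condition. Hence $\Delta_n\Rightarrow\mathcal N(0,\cI)$.

The proof of \eqref{lan} is the classical one \cite{Roussas}. The term $k=0$ is negligible by \eqref{hell}, so by absolute continuity we may take the chain stationary. Let
\[
s_k=\big(p_h^{\vt_0+t_n/\sqrt n}/p_h^{\vt_0}\big)^{1/2}(\mathbf X_k)-1,\qquad \EE_k=\EE[\,\cdot\,|X_{kh}].
\]
Proposition \ref{p:dqm} and dominated convergence give $\EE|2s_k-n^{-1/2}t_n\cdot S(\mathbf X_k)|^2=o(1/n)$. Therefore $2\sum(s_k-\EE_ks_k)=t_n\cdot\Delta_n+o_P(1)$ and $\max_k|s_k|=o_P(1)$. Also, both $\sum s_k^2$ and $\sum\EE_ks_k^2$ equal $\frac14t_n^T\cI t_n+o_P(1)$. Since $2\EE_ks_k=-\EE_ks_k^2$, expanding $2\sum\log(1+s_k)$ proves \eqref{lan}.

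The vector $t^*=\sqrt n(\vt_n^*-\vt_0)$ is tight by (i), and it lies in a deterministic translate of $\mathbb Z^N$. So \eqref{lan} can be used at the points needed in step (ii). This gives $\hat\cI_n=\cI+o_P(1)$ and $\hat\Delta_n=\Delta_n-\cI t^*+o_P(1)$, and the expansion of $\tilde\vt_n$ follows. Regularity follows from Le Cam's third lemma.
\end{proof}

Finally we treat the estimator of \cite{HX}. Let $d=1$, $\kappa,\sigma>0$ and $\theta\in\RR$. Let $g=(g_1,g_2,g_3)$ be the stationary means of $X_0$, $X_0^2$ and $X_0X_h$, as functions of $(\kappa,\theta,\sigma)$. Let $M_n$ be the vector of the corresponding sample means.

\begin{thm}\label{t:one}
For every $h>0$, the derivative of $g_3$ in $\sigma$, with $\theta$ and $\kappa/\sigma^2$ fixed, is strictly negative. The map $g$ is a bijection onto
\[
\{m\in\RR^3:\ m_1>0,\ \ m_1^2<m_3<m_2<2m_1^2\}.
\]
Almost surely $g^{-1}(M_n)$ exists for large $n$. It is strongly consistent and asymptotically normal with covariance $(\nabla g)^{-1}\Sigma_0(\nabla g)^{-T}$, where $\Sigma_0$ is the asymptotic covariance of $\sqrt nM_n$.
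\end{thm}
\begin{proof}
The invariant density is proportional to $e^{px-qx^2}$, with $p=2\kappa\theta/\sigma^2$ and $q=\kappa/\sigma^2$. The vector $(g_1,-g_2)$ is the gradient of the log-partition function, whose Hessian is positive definite. So $(p,q)\mapsto(g_1,g_2)$ is injective with nonsingular Jacobian. The ratio $g_2/g_1^2$ is a continuous function of $p/\sqrt q$, which is injective by scaling. Its limits at $+\infty$ and $-\infty$ are $1$ and $2$, the latter coming from the exponential law. Hence the range of $(g_1,g_2)$ is $\{m_1>0,\ m_1^2<m_2<2m_1^2\}$, as is known for truncated normal laws \cite{dC}.

The generator is $\sigma^2$ times an operator depending only on $(p,q)$. This operator is self-adjoint in $L^2(\pi)$, with eigenvalues $0>-\lambda_1>-\lambda_2>\cdots$ \cite{Lin}. Let $c_i$ be the coefficients of the function $x$ in its orthonormal eigenbasis. Then
\[
g_3=g_1^2+\sum_{i\ge1}c_i^2e^{-\lambda_i\sigma^2h},\qquad\sum_{i\ge1}c_i^2=g_2-g_1^2>0 .
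\]
Thus $\partial_\sigma g_3<0$, and $g_3$ decreases from $g_2$ to $g_1^2$. This proves the first two claims.

By \eqref{hell} and \eqref{score}, $g$ is differentiable. Its Jacobian in the coordinates $(p,q,\sigma)$ is block triangular and nonsingular. The inverse is continuous by invariance of domain, hence differentiable. The spectral gap makes the Harris ergodic chain $(\mathbf X_k)$ geometrically $\rho$-mixing, so $M_n$ satisfies the central limit theorem from every starting point \cite{Jones}. Lemma \ref{l:erg} and the delta method finish the proof.
\end{proof}

\section{Regularity of the transition kernel}\label{s:reg}
We fix $\vt\in\Theta$ and drop it from the notation. Primes refer to a second parameter $\vt'=\vt+v$. Constants are locally uniform in the parameters. Put
\[
\cL=\tfrac12\operatorname{tr}(A\nabla^2)+(b-Kx)\cdot\nabla,\qquad B_j=R_j\cdot\nabla,
\]
where $R_j$ is the $j$th column of $R$. Let $F_j=\{x:x_j=0,\ x_i>0\text{ for }i\ne j\}$, and let $E^*=E^\circ\cup\bigcup_jF_j$ be the orthant without its edges. Let $\cB$ be the space of Borel functions of polynomial growth. A family of functions is \emph{tame} if it has a common bound $C\bx^k$. An operator is tame if it maps tame families to tame families.

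\subsection{Pathwise estimates}
For a continuous path $z$ with $z(0)\in E$, the Skorokhod problem $y=z+Rl$ has a unique solution $y=\Gamma(z)$. The pair $(y,l)$ is Lipschitz in $z$ for the supremum norm, with a constant independent of the time horizon \cite{HR,DI}. Indeed, $l$ solves $l_j(t)=\sup_{s\le t}[((I-R)l-z)_j(s)]^+$, a contraction in a weighted supremum norm. Since $E$ is a cone, every positive $C^1$ function $c$ satisfies
\begin{equation}\label{cone}
cy=\Gamma\Big(c(0)z(0)+\int_0^\cdot c\,dz+\int_0^\cdot\dot c\,y\,ds\Big).
\end{equation}

By Picard iteration and Gronwall's lemma, the equation $y=\Gamma(x+\omega-\int_0^\cdot Ky\,ds)$ has a unique solution $\Phi(x,\omega)$. On bounded intervals, this solution and its regulator are Lipschitz in $(x,\omega)$. We have $X=\Phi(x,\omega)$ and $X'=\Phi(x,\omega')$, where $\omega_s=bs+A^{1/2}W_s$ and
\begin{equation}\label{input}
\omega'_s=b's+(A')^{1/2}W_s-(K'-K)\int_0^sX'_r\,dr+(R'-R)L'_s .
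\end{equation}
Hence, for bounded $t$ and $\xi_t=t\bx+\sup_{s\le t}|W_s|$,
\begin{equation}\label{path}
\sup_{s\le t}(|X_s-x|+|L_s|)\le C\xi_t,\qquad
\sup_{s\le t}(|X'_s-X_s|+|L'_s-L_s|)\le C|v|\xi_t .
\end{equation}
The next lemma is a fixed-time form of the result of \cite{LR}. We give a short proof.

\begin{lem}\label{l:path}
For fixed $x$ and $t>0$, the map $v\mapsto X'_t$ is almost surely differentiable at $0$.
\end{lem}
\begin{proof}
By Phelps' theorem \cite{Phelps}, a Lipschitz map from a separable Banach space to $\RR^d$ has a bounded linear G\^ateaux derivative almost everywhere, for every nondegenerate Gaussian measure. Apply this to $\Phi(x,\cdot)_t$ and the law of $\omega$ on the continuous paths starting from $0$. By \eqref{input} and \eqref{path}, $\omega'-\omega$ is a linear function of $v$ plus $o(|v|)$ in the supremum norm. For Lipschitz maps on a finite-dimensional space, G\^ateaux and Fr\'echet differentiability coincide.
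\end{proof}

\subsection{Dependence on time and on the starting point}
\begin{lem}\label{l:time}
Let $g\in\cB$.
\begin{enumerate}
\item[(a)] If $\mu$ is a probability with $\int e^{c|x|^2}d\mu<\infty$ for some $c>0$, then $t\mapsto\int P_tg\,d\mu$ is real analytic on $(0,\infty)$. For $t>0$ and compact $V$, $\sup_V|\partial_t^kP_tg|\le C^{k+1}k!$ for all $k$.
\item[(b)] With $\varphi(s)=6s(t-s)/t^3$,
\begin{equation}\label{Lam}
\Lambda_tg(x):=\partial_tP_tg(x)=\EE_x\Big[g(X_t)\int_0^tA^{-1/2}\big(\tfrac12\varphi b-\varphi KX_s-\tfrac12\dot\varphi X_s\big)\cdot dW_s\Big].
\end{equation}
\item[(c)] Locally uniformly in $t>0$, $\PP_x(X^j_t\le r)\le C\bx\sqrt r$. The law of $X_t$ has a density, which is smooth and positive on $E^\circ$.
\end{enumerate}
\end{lem}
\begin{proof}
For small real $\ep$ put $\tau(s)=s+\ep\int_0^s\varphi$ and $Y_s=(1+\ep\varphi(s))^{-1/2}X_{\tau(s)}$. Then $Y_0=x$ and $Y_t=X_{t+\ep}$. By \eqref{cone}, $Y$ solves a reflected equation with the same $A$ and $R$, and with drift $b-Ky+A^{1/2}a_\ep(s,y)$, where
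\[
a_\ep(s,y)=A^{-1/2}\Big[\big(\sqrt{1+\ep\varphi}-1\big)b-\ep\varphi Ky-\frac{\ep\dot\varphi}{2(1+\ep\varphi)}\,y\Big].
\]
This function is holomorphic in $\ep$ near $0$, and $|a_\ep|\le C|\ep|\langle y\rangle$. By \eqref{path}, Novikov's condition holds for small $\ep$, in a range independent of $x$. Girsanov's theorem gives
\[
P_{t+\ep}g(x)=\EE_x[g(X_t)Z_\ep],\qquad
Z_\ep=\exp\Big(\int_0^ta_\ep(s,X_s)\cdot dW_s-\frac12\int_0^ta_\ep\cdot a_\ep\,ds\Big).
\]
For small complex $\ep$, the Cauchy--Schwarz inequality and \eqref{path} give
\[
\EE_x|Z_\ep|^2\le\big(\EE_x e^{C\int_0^t|a_\ep|^2ds}\big)^{1/2}\le Ce^{C|\ep|^2|x|^2}.
\]
Morera's theorem and Cauchy's estimates prove (a). Differentiating at $\ep=0$ proves (b).

It\^o's formula for the function of $x_j$ with derivative $\min(x_j,r)$ gives $\int_0^T\PP_x(X_s^j\le r)\,ds\le C_T\bx r$. By (b), the integrand is locally Lipschitz in $s>0$ with constant $C\bx$. Averaging over $[t,t+\sqrt r]$, for $r\le1$, gives the bound in (c). In particular $X_t\in E^\circ$ a.s. The law of $X_t$ solves the forward equation in the sense of distributions on $(0,\infty)\times E^\circ$. It is therefore smooth there, and it is positive by the strong maximum principle.
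\end{proof}

The next proof is a coupling by change of measure, in the spirit of \cite{ATW}.

\begin{lem}\label{l:space}
For bounded $t>0$ and $|x-y|\le\sqrt t$,
\[
\big\|p_t(y,\cdot)/p_t(x,\cdot)-1\big\|_{L^4(P_t(x,\cdot))}\le C|x-y|/\sqrt t .
\]
\end{lem}
\begin{proof}
Let $X_0=x$ and $c(s)=t/(t-s)$. By \eqref{cone}, $cX=\Gamma(x+z)$ on $[0,t)$, where $z_0=0$ and $dz=[\dot cX+c(b-KX)]ds+cA^{1/2}dW$. Set $Y=c^{-1}\Gamma(y+z)$. Then $|Y_s-X_s|\le C|x-y|(t-s)/t$, so $Y_s\to X_t$ as $s\uparrow t$. The process $Y$ starts from $y$ and solves \eqref{rou} with $dW$ replaced by $dW+a\,ds$, where
\[
a_s=A^{-1/2}\big(K-(t-s)^{-1}I\big)(Y_s-X_s),\qquad|a_s|\le C|x-y|/t .
\]
Thus $P_tg(y)=\EE_x[g(X_t)Z]$ with $Z=\exp(-\int_0^t a\cdot dW-\frac12\int_0^t|a|^2ds)$. We have $\|Z-1\|_4\le C|x-y|/\sqrt t$, and it remains to condition on $X_t$.
\end{proof}

In particular $P_t$, $\nabla P_t$ and $\Lambda_t$ are tame, locally uniformly in $t>0$. Differentiating the semigroup identity gives
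\begin{equation}\label{semi}
\Lambda_{s+t}=P_s\Lambda_t=\Lambda_tP_s,\qquad \partial_t^kP_t=P_{t/2}(\Lambda_{t/(2k)})^k .
\end{equation}

We shall use the following local estimate for the oblique derivative problem. Let $U\subset E^*$ be compact and let $V$ be a compact neighbourhood of $U$ in $E^*$. For $w\in C^\infty(E^*)$,
\begin{equation}\label{adn}
\|w\|_{C^{m+1}(U)}\le C\Big(\|\cL w\|_{C^m(V)}+\sum_j\|B_jw\|_{C^{m+1}(V\cap F_j)}+\|w\|_{C^0(V)}\Big).
\end{equation}
This is the $W^{m+2,q}$ estimate of \cite[\S15]{ADN} with $q>d$, followed by Sobolev embedding. By iteration, if $B_j\cL^kw=0$ on $F_j$ for all $j$ and all $k<m$, then
\begin{equation}\label{iter}
\|w\|_{C^m(U)}\le C\sum_{k\le m}\|\cL^kw\|_{C^0(V)} .
\end{equation}

\begin{lem}\label{l:smooth}
For $g\in\cB$, the function $P_tg(x)$ is smooth on $(0,\infty)\times E^*$. Its derivatives are locally bounded, uniformly over tame families of $g$. It satisfies $\partial_tP_tg=\cL P_tg$, and $B_jP_tg=0$ on $F_j$. Each spatial derivative at a point of $E^*$ is real analytic in $t>0$.
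\end{lem}
\begin{proof}
Fix $t$ and let $u_k=\partial_t^kP_tg$. By \eqref{semi}, each $u_k$ is locally Lipschitz with polynomially bounded gradient, and $u_k(X_s)-\int_0^su_{k+1}(X_r)dr$ is a martingale. Comparison with the solution of the Dirichlet problem in a ball gives $\cL u_k=u_{k+1}$ in $E^\circ$. So all the $u_k$ are smooth there.

We claim that $B_ju_k(x)\to0$ as $x\to x^0\in F_j$. Let $X$ and $X^\ep$ start from $x\in E^\circ$ and $x+\ep R_j$. Consider the event
\[
\Omega_s=\{L^j_s>0,\ X^i_r>0\text{ for all }r\le s,\ i\ne j\}.
\]
On $\Omega_s$, for small $\ep$, adding $\ep R_j$ to the Skorokhod input of $X$ produces the path $X+(\ep-L^j)^+R_j$, which equals $X$ at time $s$. This input differs from that of $X^\ep$ by $O(s\ep)$. Hence $|X^\ep_s-X_s|\le Cs\ep$ on $\Omega_s$ for small $\ep$, while $|X_s^\ep-X_s|\le C\ep$ always. Writing $u_k=P_s(\partial_t^kP_{t-s}g)$, we obtain
\[
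|B_ju_k(x)|\le C\big(s+\PP_x(\Omega_s^c)^{1/2}\big)
\]
for $s<t/2$ and $x$ near $x^0$. The conditions defining $\Omega_s$ are open, so $\limsup_{x\to x^0}\PP_x(\Omega_s^c)\le\PP_{x^0}(\Omega_s^c)$. The last probability tends to zero with $s$, because from $x^0$ the process $L^j$ grows immediately, by the law of the iterated logarithm. The claim follows.

Thus $w_k=B_ju_k$ vanishes continuously on $F_j$ and solves $\cL w_k=w_{k+1}+KR_j\cdot\nabla u_k$, whose right side is locally bounded. By boundary regularity for the Dirichlet problem \cite[Chapters 6 and 9]{GT}, $w_k$ is $C^{1,\alpha}$ up to $F_j$. So is $u_k$, by integration along $R_j$ from an interior hyperplane. In the same way, if all the $u_k$ and $w_k$ are $C^{m,\alpha}$ up to $F_j$, then they are all $C^{m+1,\alpha}$. Hence $u_k\in C^\infty(E^*)$. The remaining claims follow from \eqref{iter} applied to the $u_k$, together with \eqref{semi} and Lemma \ref{l:time}(a).
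\end{proof}

\subsection{Proof of Proposition \ref{p:dqm}}
Girsanov's theorem does not apply directly to a change of $A$ or $R$. Instead we switch back to $\vt$ for a short final period. For $0<\tau\le h$ put
\[
q_\tau^v=\EE_x\,p_\tau(X'_{h-\tau},\cdot),\qquad\text{so that}\qquad q^0_\tau=q_h^v=p_h(x,\cdot).
\]
For probability densities let $D_k(q,\bar q)=\int|q-\bar q|^k(q+\bar q)^{1-k}$. This is jointly convex and at most $2$. By H\"older's inequality,
\begin{equation}\label{holder}
\|\sqrt q-\sqrt{\bar q}\|_2^2\le D_2\le D_1^{2/3}D_4^{1/3}.
\end{equation}
Lemma \ref{l:space} gives, for all $y,\bar y\in E$,
\begin{equation}\label{Dk}
D_k\big(p_\tau(y,\cdot),p_\tau(\bar y,\cdot)\big)\le C\big(|y-\bar y|/\sqrt\tau\big)^k,\qquad k=1,4.
\end{equation}

\emph{Step 1: comparison of $q^v_\tau$ and $q^v_{2\tau}$, for $\tau\le h/2$.}
Let $Y$ equal $X'$ up to time $h-2\tau$ and then follow \eqref{rou} with parameter $\vt$. Then $q^v_{2\tau}=\EE\,p_\tau(Y_{h-\tau},\cdot)$, and \eqref{path} gives
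\begin{equation}\label{gap}
\|X'_{h-\tau}-Y_{h-\tau}\|_4\le C\bx\sqrt\tau\,|v| .
\end{equation}
By convexity and \eqref{Dk}, $D_4(q^v_\tau,q^v_{2\tau})\le C\bx^4|v|^4$.

In $D_1$ we gain a power of $\tau$. Let $|g|\le1$, and extend $u=P_\tau g$ to $\RR^d$ by projection onto $E$. Then $|u|\le1$ and $u$ is $C\tau^{-1/2}$-Lipschitz. Put $\eta=\sqrt{2h\tau}\in[2\tau,h]$. Define $\widetilde X,\widetilde Y$ like $X',Y$, but with no reflection after time $h-\eta$. They also satisfy \eqref{gap}. Let $\Omega_1$ be the event that one of them fails to stay in $E^\circ$ during $[h-\eta,h-\tau]$. On $\Omega_1$, either $X'_{h-\eta}$ is within $\eta^{1/4}$ of $\partial E$, or one of the two paths moves by at least $\eta^{1/4}$. Lemma \ref{l:time}(c) and Markov's inequality give $\PP(\Omega_1)\le C\bx\eta^{1/8}$. (This is trivial if $\eta>h/2$.) Off $\Omega_1$ the reflected and unreflected paths agree. So, with all processes taken at time $h-\tau$,
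\[
\big|\EE[u(X')-u(Y)]-\EE[u(\widetilde X)-u(\widetilde Y)]\big|\le C\bx|v|\,\PP(\Omega_1)^{1/2}.
\]
Given $X'_{h-\eta}=y$, the vectors $\widetilde X_{h-\tau}$ and $\widetilde Y_{h-\tau}$ are Gaussian, with covariances at least $c\eta I$. Their covariances differ by $O(\tau|v|)$ and their means by $O(\langle y\rangle\tau|v|)$. Their total variation distance is thus at most $C\langle y\rangle|v|\tau/\eta$. Altogether $D_1(q^v_\tau,q^v_{2\tau})\le C\bx^{3/2}\tau^{1/32}|v|$, and \eqref{holder} yields
\[
\big\|\sqrt{q^v_\tau}-\sqrt{q^v_{2\tau}}\big\|_2\le C\bx^{3/2}\tau^{1/96}|v| .
\]
As $\tau\to0$, the law with density $q_\tau^v$ converges weakly to $P'_h(x,\cdot)$. Summing over dyadic scales gives
\begin{equation}\label{approx}
\big\|p_h'(x,\cdot)^{1/2}-\sqrt{q^v_\tau}\big\|_2\le C\bx^{3/2}\tau^{1/96}|v|,\qquad0<\tau\le h .
\end{equation}
The case $\tau=h$ is \eqref{hell}.

\emph{Step 2: differentiability.}
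Fix $x$ and $\tau<h$. The map $y\mapsto p_\tau(y,\cdot)\in L^1$ is Lipschitz by \eqref{Dk}. It is differentiable on $E^\circ$, because $\|P_\tau g\|_{C^2(U)}\le C\sup|g|$ by Lemma \ref{l:smooth}. By Lemma \ref{l:path}, \eqref{path} and dominated convergence, $v\mapsto q^v_\tau\in L^1$ has a derivative $\dot q$ at $0$. As before, $D_4(q^v_\tau,q^0_\tau)\le C|v|^4$, where $C$ now depends on $x$ and $\tau$. For every Borel set $H$,
\[
|v|^{-2}\int_H\big(\sqrt{q^v_\tau}-\sqrt{q^0_\tau}\big)^2\le C\Big(\int_H(q^v_\tau+q^0_\tau)\Big)^{1/2}.
\]
Let $v\to0$ with $v/|v|\to e$. Then $(\sqrt{q^v_\tau}-\sqrt{q^0_\tau})/|v|$ tends to $e\cdot\dot q/(2\sqrt{q^0_\tau})$ locally in measure. By the last bound and Vitali's theorem, it converges in $L^2$. So $v\mapsto\sqrt{q^v_\tau}$ is differentiable at $0$. By \eqref{approx}, these derivatives are Cauchy as $\tau\to0$, and their limit is the derivative of $v\mapsto p'_h(x,\cdot)^{1/2}$. \qed

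\section{Identifiability and nonsingularity}\label{s:id}
Since $P_t(x,\partial E)=0$, we may regard elements of $\cB$ as functions on $E^\circ$. We first need a form of It\^o's formula which asks for no smoothness at the edges.

\begin{lem}\label{l:ito}
Let $w\in C^{1,2}([0,t]\times E^*)$ satisfy $B_jw=0$ on each $F_j$. Suppose that $w$, $\nabla w$ and $(\partial_s+\cL)w$ are tame families in $s\in[0,t]$. Then, on $E^\circ$,
\[
P_tw(t)-w(0)=\int_0^tP_s\big[(\partial_s+\cL)w(s)\big]\,ds .
\]
\end{lem}
\begin{proof}
Reiman and Williams \cite{ReW} proved that the regulators of a nondegenerate semimartingale reflected Brownian motion in an orthant do not charge the times at which two or more coordinates vanish. By localization and Girsanov's theorem, the same holds for \eqref{rou}. So $X_s\in F_j$ for $dL^j$-a.e.\ $s$. Apply It\^o's formula to $w(s,X_s+\ep\mathbf1)$, where $\mathbf1=(1,\dots,1)$, and take expectations. The shift creates an extra drift term $\ep K\mathbf1\cdot\nabla w$ and boundary terms $\int B_jw(s,X_s+\ep\mathbf1)\,dL_s^j$. As $\ep\to0$ these terms vanish and the others converge, by \eqref{path} and dominated convergence.
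\end{proof}

Let $\mathfrak o$ be the finite-dimensional Lie algebra of the operators
\[
\cM=\tfrac12\operatorname{tr}(\bar A\nabla^2)+(\bar b-\bar Kx)\cdot\nabla,
\]
where $\bar A$ is symmetric but need not be positive.

\begin{lem}\label{l:face}
Let $T>0$ and $\cM\in\mathfrak o$. Each identity involving $g$ below is assumed for all bounded Borel $g$.
\begin{enumerate}
\item[(a)] If $\cM P_Tg=0$ on $E^\circ$, then $\cM=0$.
\item[(b)] If $r\in\RR^d$, $r_j=0$ and $r\cdot\nabla P_Tg=0$ on $F_j$, then $r=0$.
\item[(c)] If $B_j\cM P_Tg=0$ on $F_j$ for every $j$, there are real diagonal matrices $\rho,\delta$ such that
\begin{equation}\label{form}
\bar A=A\rho=\rho A,\qquad\bar b=\rho b,\qquad\bar K=\rho K+\delta,\qquad\bar KR=KR\rho+R\delta .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Let $\mathcal T$ consist of the $f\in C_c^\infty(E^*)$ with $B_j\cL^kf=0$ on $F_j$ for all $j$ and $k=0,1,2$. For such $f$, It\^o's formula gives $\cL^kP_tf=P_t\cL^kf$ for $k\le3$. By \eqref{iter}, $P_tf\to f$ in $C^3_{\rm loc}(E^*)$ as $t\to0$. Each hypothesis holds with $P_tf$ in place of $P_Tg$ when $t\ge T$. By analyticity (Lemma \ref{l:smooth}) it holds for all $t>0$, and hence for $f$ itself. Taking $f\in C_c^\infty(E^\circ)$ proves (a).

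Near $F_j$ write $x=y+zR_j$ with $y\in F_j$ and $z=x_j$, so that $B_j=\partial_z$. Given $f_0,f_2\in C_c^\infty(F_j)$, consider
\[
f=\chi(z)\big(f_0(y)+\tfrac12z^2f_2(y)+\tfrac16z^3f_3(y)+z^5f_5(y)\big),
\]
where the cutoff $\chi$ has small support and equals one near $0$. Then $B_jf=0$ on $F_j$. Since $B_j\cM=\cM B_j-\bar KR_j\cdot\nabla$, every $\cM\in\mathfrak o$ satisfies
\begin{equation}\label{jet}
B_j\cM f=\tfrac12\bar A_{jj}f_3+(\bar b-\bar Ky)_jf_2+\bar Ae_j\cdot\nabla f_2-\bar KR_j\cdot\nabla f_0\quad\text{on }F_j .
\end{equation}
As $A_{jj}>0$, we can choose $f_3$ so that $B_j\cL f=0$ on $F_j$. The contribution of $f_5$ to $B_j\cL^2f$ on $F_j$ is $30A_{jj}^2f_5$, so we can then choose $f_5$ to get $f\in\mathcal T$. At a given point of $F_j$, the value $f_2$ is arbitrary, and $\nabla f_0,\nabla f_2$ are arbitrary vectors of $R_j^\perp$.

In (b) it follows that $r$ is a multiple of $R_j$. Since $r_j=0$ and $R_{jj}=1$, we get $r=0$.

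In (c), put $\rho_j=\bar A_{jj}/A_{jj}$ and apply \eqref{jet} to $\cM-\rho_j\cL$, whose coefficients we call $(\tilde b,\tilde K,\tilde A)$. The left side and the $f_3$ term vanish. So $\tilde Ae_j$ is a multiple of $R_j$, and it is zero because $\tilde A_{jj}=0$. Next, $(\tilde b-\tilde Ky)_j=0$ on $F_j$. This gives $\tilde b_j=0$ and $e_j^T\tilde K=\delta_je_j^T$ for some $\delta_j$. Finally $\tilde KR_j$ is a multiple of $R_j$, and its $j$th coordinate shows that $\tilde KR_j=\delta_jR_j$. These relations, for all $j$, are \eqref{form}.
\end{proof}

Call a differential operator $\cD$ \emph{admissible} if, for some $T>0$, the operator $\cD P_T$ is tame and $\cD P_{T+h}=P_h\cD P_T$ on $\cB$. The same then holds for all larger $T$. Linear combinations of admissible operators are admissible. So are products, because $\cD_1\cD_2P_{T+kh}=(\cD_1P_{kh})(\cD_2P_T)$ for large $T$ and $k$. Hence the admissible elements of $\mathfrak o$ form a Lie algebra $\mathfrak c$. By \eqref{semi}, $\cL\in\mathfrak c$.

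\begin{lem}\label{l:comm}
Every $\cM\in\mathfrak c$ has coefficients $(\rho b,\rho K,\rho A)$, where $\rho$ is diagonal and commutes with $A$. There is $T_0\ge2h$ such that $P_t\cM u=\cM P_tu$ for all $t\ge0$ and $u\in P_{T_0}\cB$.
\end{lem}
\begin{proof}
Choose $T\ge h$ which works for a basis of $\mathfrak c$, and put $T_0=T+h$. Since $\cM P_{T_0}g\in P_h\cB$, Lemmas \ref{l:smooth} and \ref{l:face}(c) give \eqref{form}. The pair $(\rho,\delta)$ depends linearly on $\cM\in\mathfrak c$.

We compute the pair $(\tilde\rho,\tilde\delta)$ of $[\cL,\cM]\in\mathfrak c$. Its diffusion matrix is $K\bar A+\bar AK^T-\bar KA-A\bar K^T$, whose $j$th diagonal entry is $-2\delta_jA_{jj}$ by \eqref{form}. Its drift matrix is $K\bar K-\bar KK$, and
\[
(K\bar K-\bar KK)R=K^2R\rho+KR\delta-\rho K^2R-\delta KR
\]
has zero diagonal. This last matrix also equals $(\tilde\rho K+\tilde\delta)R$. With $\kappa_j=(KR)_{jj}$ we conclude that
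\[
\tilde\rho_j=-2\delta_j,\qquad\tilde\delta_j=2\kappa_j\delta_j .
\]
Let $\cM_t\in\mathfrak c$ solve $\frac d{dt}\cM_t=[\cL,\cM_t]$ with $\cM_0=\cM$. Then
\begin{equation}\label{flow}
\rho_j(\cM_t)=\rho_j-2\delta_j\int_0^te^{2\kappa_js}\,ds .
\end{equation}

For $u=P_{T_0}g$, set $w(s)=\cM_{t-s}P_{t-s}u=P_h(\cM_{t-s}P_T)P_{t-s}g$. The first expression shows that $w$ is smooth and $(\partial_s+\cL)w=0$. The second gives the other hypotheses of Lemma \ref{l:ito}. Hence
\begin{equation}\label{conj}
P_t\cM u=\cM_tP_tu .
\end{equation}
At $t=h$, admissibility turns this into $(\cM_h-\cM)P_{T_0+h}g=0$. Lemma \ref{l:face}(a) gives $\cM_h=\cM$, and \eqref{flow} forces $\delta=0$. Then $[\cL,\cM]=0$, so $\cM_t=\cM$, and \eqref{conj} is the second assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:id}(i)]
Let $P_h=P_h'$. Then $(R_j'-R_j)\cdot\nabla P_hg=0$ on $F_j$, so $R'=R$ by Lemma \ref{l:face}(b). Also $\cL'P_h=\Lambda_h'$ and $\cL'P_{2h}=P_h\Lambda'_h$, so $\cL'\in\mathfrak c$. By Lemma \ref{l:comm},
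\[
(b',K',A')=(\rho b,\rho K,\rho A),
\]
where $\rho$ is positive, diagonal and commutes with $A$. Suppose $\rho\ne I$. Exchanging $\vt$ and $\vt'$ if necessary, we may assume $\rho_i=\min_j\rho_j<1$. For $0<c<\rho_i$, the operator $\cL'-c\cL$ and the matrix $R$ define a parameter in $\Theta$. Let $P^c_t$ be its semigroup.

Take an integer $m$ with $mh\ge T_0$, and put $u=P_{mh}g$ for a bounded $g$. The function
\[
w(s)=P_{cs}P'_{h-s}u=P_{h+cs}P'_{mh-s}g,\qquad0\le s\le h,
\]
is smooth and satisfies the boundary and growth conditions of Lemma \ref{l:ito}, by \eqref{semi} and Lemma \ref{l:smooth}. Since $P'_{h-s}u=P_{mh}P'_{h-s}g\in P_{T_0}\cB$, Lemma \ref{l:comm} gives
\[
\partial_sw=c\cL w-P_{cs}\cL'P'_{h-s}u=-(\cL'-c\cL)w .
\]
Lemma \ref{l:ito} for $P^c$ yields $P^c_hP_{ch}u=P'_hu=P_hu$. Therefore $P^c_hP_tf=P_{(1-c)h}P_tf$ on $E^\circ$, for bounded continuous $f$ and large $t$. By \eqref{path} and Lemma \ref{l:time}(a), both sides are analytic in $t>0$. Letting $t\to0$ gives
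\[
P^c_h(x,\cdot)=P_{(1-c)h}(x,\cdot),\qquad x\in E^\circ .
\]

Now let $c\uparrow\rho_i$. The process on the left converges pathwise to the reflected process $Y$ with coefficients $(\rho-\rho_iI)(b,K,A)$. So $Y_h$ has the density $p_{(1-\rho_i)h}(x,\cdot)$. But until $Y$ hits $\partial E$, its coordinates with $\rho_j=\rho_i$ are constant. The other coordinates, if any, form a nondegenerate Ornstein--Uhlenbeck process, which stays near its starting point during $[0,h]$ with positive probability. Hence $\PP(Y^i_h=x_i)>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:id}(ii)]
Write $v=(\bar b,\bar K,\bar A,\bar R)$, and let a superscript $\ep$ refer to $\vt+\ep v$. Thus $\cL^\ep=\cL+\ep\cM$. Put $Q_\ep=(P_h^\ep-P_h)/\ep$. By \eqref{score} and the hypothesis, $Q_\ep g\to0$ a.e.\ for every $g\in\cB$.

Let $g=P_hg_0$, with $g_0$ in a tame family. Then $g$ and $\nabla g$ are tame. By \eqref{path} and \eqref{Lam}, so are $Q_\ep g$ and $k_\ep=(\Lambda^\ep_hg-\Lambda_hg)/\ep$, uniformly in small $\ep$. Moreover,
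\[
\cL Q_\ep g=k_\ep-\cM P_h^\ep g,\qquad B_jQ_\ep g=-\bar R_j\cdot\nabla P^\ep_hg\quad\text{on }F_j .
\]
By Lemma \ref{l:smooth}, $P^\ep_hg$ is bounded in $C^3_{\rm loc}(E^*)$, so it converges to $P_hg$ in $C^2_{\rm loc}(E^*)$. The $W^{2,q}$ estimate behind \eqref{adn}, with $q>d$, shows that $\{Q_\ep g\}$ is relatively compact in $C^1_{\rm loc}(E^*)$. Its limit is zero. Hence $\bar R_j\cdot\nabla P_{2h}g_0=0$ on $F_j$, and Lemma \ref{l:face}(b) gives $\bar R=0$. Also $k_\ep\to\cM P_{2h}g_0$ as distributions on $E^\circ$, so $\cM P_{2h}$ is tame.

Let $u\in P_{2h}\cB$. The boundary conditions no longer depend on $\ep$, so Lemma \ref{l:ito} gives $P^\ep_tu-u=\int_0^tP^\ep_s\cL^\ep u\,ds$. Differentiating at $t=h$ gives $\cL^\ep P^\ep_hu=P_h^\ep\cL^\ep u$. Subtracting the case $\ep=0$ and dividing by $\ep$, we get
\[
\cL Q_\ep u+\cM P_h^\ep u=Q_\ep\cL u+P^\ep_h\cM u .
\]
Both $u$ and $\cL u$ lie in $P_h\cB$, and $\cM u\in\cB$ is continuous on $E^\circ$. Passing to the limit in the sense of distributions gives $\cM P_hu=P_h\cM u$. Thus $\cM\in\mathfrak c$.

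Finally take $u\in P_{T_0}\cB$, and apply Lemma \ref{l:ito} for $P^\ep$ to $w(s)=P_{h-s}u$. With Lemma \ref{l:comm},
\[
0=\lim_{\ep\to0}Q_\ep u=\lim_{\ep\to0}\int_0^hP^\ep_s\cM P_{h-s}u\,ds=\int_0^hP_s\cM P_{h-s}u\,ds=h\,\cM P_hu .
\]
Lemma \ref{l:face}(a) gives $\cM=0$. Hence $v=0$.
\end{proof}

\section{Examples}\label{s:ex}
In each case below there is an invariant law with moments of all orders, so Theorems \ref{t:cons} and \ref{t:clt} apply in full for every $h>0$.

\emph{Networks with abandonment.} Let $R$ have nonpositive off-diagonal entries, and let $x\cdot Kx>0$ on $E\setminus\{0\}$. For $V=(1+|x|^2)^k$ we have $B_jV\le0$ on $\{x_j=0\}$ and $\cL V\le C-cV$. So all moments of $X_t$ are bounded in $t$, and the Krylov--Bogolyubov argument gives $\pi$. This class contains the model of \cite{HX}.

\emph{Reflected Brownian motion.} Let $K=0$, let $R$ have nonpositive off-diagonal entries, and let $R^{-1}b<0$ componentwise. The invariant law exists \cite{HW} and has an exponential moment \cite{BL}. Such parameters are interior points of $\Theta$. Hence Theorem \ref{t:clt}(ii) gives a Wald test of $K=0$ with a $\chi^2_{d^2}$ limit.

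\emph{Rotation.} Let $d=2$, $b=0$, $A=R=I$ and $K=\left(\begin{smallmatrix}1&-a\\a&1\end{smallmatrix}\right)$, which belongs to the first class. Without reflection, the transition law is $\mathcal N(e^{-hK}x,\frac12(1-e^{-2h})I)$, and it determines $a$ only modulo $2\pi/h$. With reflection, $a$ is estimated efficiently at rate $\sqrt n$, jointly with the other ten parameters.

\end{document}
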